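# The Price of Equilibrium Selection in Finite-Horizon Turn-based Stochastic Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A turn-based stochastic game can have many Nash Equilibria with very different payoffs. Li et al. gave Uniform-PAC and $\tilde O(\sqrt T)$ guarantees for reaching one of them, and left open how to recommend a good one. We determine the cost of doing so. Consider two-player games with a large number $S$ of states, $A$ actions and horizon $H\ge 2\log_A S+12$. For small $\epsilon/H$, returning a Markov $\epsilon$-Nash Equilibrium whose welfare is within $H/60$ of the best equilibrium takes $\Omega(H^3S^2A/\epsilon^2)$ episodes. With deterministic policies, this many episodes must be played $\Omega(H)$ away from equilibrium. Hence no Uniform-PAC algorithm can select the best equilibrium, and the cumulative loss of selection is $\Omega((H^4S^2A)^{1/3}T^{2/3})$ for large $T$. For $\epsilon\le1$ and large $T$, an algorithm with unrestricted computation matches both bounds up to logarithms. The second factor $S$ leaves the leading term if any equilibrium is acceptable, or if policies may use memory and public coins.

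## KEYWORDS

Multi-agent Learning; Reinforcement Learning; Equilibrium Selection; Lower Bounds

## 1 INTRODUCTION

All optimal policies of a Markov Decision Process (MDP) have the same value, and so do all Nash Equilibria (NEs) of a two-player zero-sum game. In a general-sum game, one NE may be far better than another. A learner who controls all the players would like to find a good one.

Li, Zhou, Ren and Zhu [11] study exploration in $N$-player Finite-horizon Turn-based Stochastic Games (FTSGs). For their framework UBVP they state a Uniform-PAC bound of $\tilde O(H^4S^2A/\epsilon^2)$, which becomes linear in $S$ for small $\epsilon$, and a regret bound of order $\sqrt T$. These guarantees do not say which NE is reached. In their discussion, the authors expect UBVP to explore every NE. They propose, as future work, extending it to recommend one according to the criteria of Littman et al. [12].

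We show how far such an extension can go, for any algorithm.

- **Quadratic dependence on $S$.** Selecting among Markov equilibria takes $\Omega(H^3S^2A/\epsilon^2)$ episodes, already for two players and a welfare tolerance of $H/60$ (Theorem 5.1). This is $S$ times the minimax rate for MDPs.
- **No Uniform-PAC guarantee.** If an algorithm bounds its number of large mistakes, no recommendation rule can select the best equilibrium from its data in every game (Corollary 5.6).
- **No $\sqrt T$ rate.** When each episode is charged for both exploitability and lost welfare, the minimax total is $\tilde\Theta((H^4S^2A)^{1/3}T^{2/3})$ for $T\ge H^4S^2A$ (Corollary 5.7 and Theorem 6.1).

The table shows where the extra factor $S$ comes from. The lower bounds assume large $S$, $H\ge2\log_AS+12$ and small $\epsilon/H$. The upper bounds assume $\epsilon\le1$ and ignore computation.

| Goal | Output | Lower bound | Upper bound |
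|---|---|---|---|
| Any NE | Markov | $\Omega(H^3SA/\epsilon^2)$, from MDPs [5] | $\tilde O(NH^5SA/\epsilon^2+H^4S^2A/\epsilon)$ |
| Best NE | Memory and public coins | $\Omega(H^3SA/\epsilon^2)$ | $\tilde O(NH^5SA/\epsilon^2+H^4S^2A/\epsilon)$ |
| Best NE | Markov | $\Omega(H^3S^2A/\epsilon^2)$ | $\tilde O(H^3S^2A/\epsilon^2)$ |

After related work (Section 2) and definitions (Section 3), Section 4 explains the two obstacles to selection. Section 5 proves the main lower bound, and Section 6 gives the algorithms.

## 2 RELATED WORK

**Markov Decision Processes.** Domingues et al. [5] prove the $\Omega(H^3SA/\epsilon^2)$ bound, and we reuse their waiting state and tree. Quadratic dependence on $S$ is known for reward-free exploration, where the learner must serve every reward function [9]. In our games the rewards are fixed and known. Ménard et al. [14] achieve $\tilde O(H^3S^2A/\epsilon^2)$ for reward-free exploration. Appendices A and B adapt their argument.

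**Stochastic games.** Liu et al. [13] obtain bounds linear in $S$ for zero-sum games and quadratic in $S$ for general-sum games. The published lower bounds that we know for learning equilibria of tabular games are linear in $S$.

**Equilibrium selection.** Littman et al. [12] compute optimal equilibria of known two-player game trees. Recent learning work includes decentralized selection dynamics [10] and PAC learning of concurrent games [7]. Bai et al. [2] show that exact Stackelberg values cannot be learned from noisy samples. The closest precedents for the exponent $2/3$ are in sequential persuasion [3] and principal–agent problems [6], and the latter work also uses reward-free exploration. We know of no earlier minimax rate in $S$, $A$ and $H$ for selecting an NE.

**Techniques.** Our game contains a moral hazard problem in the sense of Holmström [8]. Estimating a distance between distributions is known to be almost as hard as learning them [16]. We obtain a similar effect from planted constraints that look random on forests, as in Bogdanov et al. [4], using an information-percolation argument [15]. Appendix C uses the promised payoffs of Abreu et al. [1].

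## 3 PROBLEM FORMULATION

### 3.1 Finite-horizon Turn-based Stochastic Games

We use the model of [11]. There are $N$ players, $S$ states and $A$ actions. An episode starts at $s_1$ and lasts $H$ steps. Each state belongs to one player, who chooses the action there. A triple $x=(s,a,h)$ of state, action and depth yields a reward vector in $[0,1]^N$ with mean $r(x)$, and a next state drawn from $P(x)$.

In a *Markov* policy tuple, actions depend only on the state and depth. The tuples of [11] are deterministic and Markov. Our lower bound also allows randomized Markov tuples.

In a tuple *with memory*, all players see a fresh public random number after each move, and actions may depend on the whole history. Tuples are Markov unless we say otherwise.

We write $V^\pi_{i,h}(s)$ for the expected reward of player $i$ from $(s,h)$ onward, and $V_i^\pi=V^\pi_{i,1}(s_1)$.

### 3.2 Nash Equilibrium and Selection

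Let
$$Bsd_i(\pi)=\max_{\pi_i'}V_i^{(\pi_i',\pi_{-i})}-V_i^\pi,\qquad Gap(\pi)=\max_iBsd_i(\pi).$$
A tuple is an $\epsilon$-NE if $Gap(\pi)\le\epsilon$, and an NE if $Gap(\pi)=0$. Deviations may use memory. Against a Markov tuple, some best response is deterministic and Markov. A tuple is *subgame perfect* if it is an NE from every $(s,h)$. Backward induction always gives a deterministic one.

The *welfare* of $\pi$ is $W(\pi)=\frac1N\sum_iV_i^\pi$. Let $W^*$ be the largest welfare of a deterministic Markov NE.

**Definition 1.** *Let $Loss(\pi)=\max\{Gap(\pi),\,W^*-W(\pi)\}$. A tuple is **$\epsilon$-best** if $Loss(\pi)\le\epsilon$.*

The learner thus competes with exact equilibria but may output an approximate one.

### 3.3 Performance Measurements

In episode $k$ the algorithm plays a tuple $\pi^k$ and observes the trajectory and rewards. It may stop at any time and recommend a tuple $\hat\pi$. Besides the number of episodes, we measure
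$$L^\epsilon=\sum_k\mathbb I\{Gap(\pi^k)>\epsilon\},\qquad Expl=\sum_kGap(\pi^k).$$

An algorithm is *Uniform-PAC* if, with probability $1-\delta$, every $L^\epsilon$ is bounded by a function of $(N,S,A,H,\epsilon,\delta)$. The cumulative exploitability $Expl$ is within a factor $N$ of $\sum_{k,i}Bsd_i(\pi^k)$, the quantity through which [11] bounds regret.

## 4 SELECTION IN FTSG

### 4.1 Threats are not observed in equilibrium

Consider a trust game. Player 1 stays *out* or *trusts*. If trusted, player 2 *honours* the trust at a small cost or *betrays* it. Betrayal is very bad for player 1, so (out, betray) is an NE with low welfare.

The efficient outcome (trust, honour) is an NE only if what follows betrayal deters player 2. To check this, the learner must play (trust, betray), which is far from equilibrium. A more accurate check takes more of these episodes, and each is just as far from equilibrium as before.

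### 4.2 Markov threats are hard to evaluate

Suppose that both honour and betrayal lead to one of about $S$ *evidence states*, after which player 1 decides whether player 2 gets a prize. After honour, the evidence is uniform. After betrayal, its distribution depends on a *test*, which player 1 picks from about $SAH$ options.

A Markov policy does not remember what player 2 did. Withholding the prize therefore affects both branches. A test is useful only if some prize rule exploits the difference between its distribution and the uniform one.

We make this a maximum cut problem. One test hides a large cut, and the others are random. Recognizing the useful test takes a number of samples linear in $S$, and the learner must spend that many on a constant fraction of the tests.

## 5 LOWER BOUNDING THE COST OF SELECTION

**Theorem 5.1.** *There is an absolute constant $c\in(0,1/60)$ with the following property. Let $S\ge10^6$, $A\ge2$, $H\ge2\log_AS+12$ and $0<\epsilon\le cH$. For every algorithm that plays and recommends Markov tuples, there is a two-player FTSG of this size, with known rewards, in which with probability at least $0.9$ one of the following holds.*

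1. *The algorithm fails to return an $\epsilon$-NE with welfare at least $W^*-H/60$.*
2. *It plays more than $cH^3S^2A/\epsilon^2$ episodes and incurs $Expl>cH^4S^2A/\epsilon^2$. If it plays only deterministic tuples, then also $L^{H/20}>cH^3S^2A/\epsilon^2$.*

*The same holds if $W^*$ is replaced by the best welfare of a deterministic subgame perfect tuple.*

We have not optimized the constants.

### 5.1 The construction

Set
$$B=\lfloor H/6\rfloor,\quad d=\lceil\log_AS\rceil,\quad n=\lfloor S/1024\rfloor,\quad m=256n,\quad \gamma=1024\,\epsilon/B.$$
Then $B\ge H/12$, and $\gamma\le1/2$ if $c$ is small enough.

**Lemma 5.2.** *There is a simple graph with $n$ vertices and $m$ edges whose cycles $C$ satisfy $\sum_C2^{-12|C|}\le1/448$.*

*Proof.* Choose $m$ edges of the complete graph uniformly, which is possible since $n\ge513$. There are at most $(n-1)^\ell$ potential cycles of length $\ell$. Each appears with probability at most $(m/\binom n2)^\ell$. The expected number of $\ell$-cycles is thus at most $(2m/n)^\ell=512^\ell$, and the expected sum is at most $\sum_{\ell\ge3}8^{-\ell}=1/448$. ∎

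Fix such a graph. The game has five stages.

1. **Trust.** At depth 1, player 1 chooses *out* or *trust*. After trust, player 2 chooses *honour* or *betray* at depth 2.
2. **Payment.** At each of depths $3,\dots,B+2$, the rewards are $(1,0)$ after out, $(1,1-\gamma/16)$ after honour, and $(0,1)$ after betrayal. Nothing further happens after out.
3. **Evidence.** Each edge $e$ has two evidence states, $(e,+)$ and $(e,-)$. After honour, play moves to a uniformly random evidence state. After betrayal, it moves to a waiting state. Player 1 leaves this state at one of depths $B+3,\dots,2B+2$, descends a fixed tree with $\lfloor S/8\rfloor$ leaves, and takes an action at a leaf. We call the triple $x=(\text{leaf},\text{action},\text{depth})$ a *test*. Each test has a hidden vector $\theta^x\in\{\pm1\}^m$, and
$$P\big((e,\pm)\mid x\big)=\frac{1\mp\gamma\theta^x_e}{2m}.$$
4. **Endpoint.** The evidence state is unchanged until depth $h^*=2B+d+4$. Play then moves to an endpoint of $e$. Player 2 chooses the endpoint at $(e,+)$, and it is uniformly random at $(e,-)$.
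5. **Prize.** At that vertex, player 1 grants or withholds a prize. The prize pays player 2 one unit at each of the next $B$ depths.

All other rewards are zero. Spare actions duplicate existing ones, and all actions are equivalent wherever no choice was specified.

Recursive balanced splitting gives a tree with out-degrees between 2 and $A$, depth at most $d$, and at most $S/4$ nodes. The game therefore needs at most $8+S/4+2m+n\le S$ states and $3B+d+5\le H$ steps, and we pad it to the exact size. The number of tests is $M=\lfloor S/8\rfloor AB$.

For $z\in[0,1]^n$, define
$$\mathrm{cut}(\theta,z)=\sum_{e=\{u,v\}}\theta_e|z_u-z_v|.$$
We use two distributions on sign vectors.

- **Ordinary.** Take $\theta$ uniform, conditioned on $\mathrm{cut}(\theta,z)\le m/8$ for all $z\in\{0,1\}^n$. By Hoeffding's inequality, the excluded event has probability at most $2^ne^{-m/128}\le e^{-n}$.
- **Planted.** Take $\sigma\in\{0,1\}^n$ uniform, conditioned on cutting at least $3m/8$ edges. Set $\theta_e=1$ on cut edges and $\theta_e=-1$ elsewhere. The cut indicators are pairwise independent, so by Chebyshev's inequality the excluded event has probability at most $16/m$.

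In the *random game*, a uniformly chosen test $x^*$ gets a planted vector. All other tests get independent ordinary vectors.

Finding some NE of these games takes no samples: play out, betray, and never grant the prize.

### 5.2 Analysis

Call a tuple *acceptable* if it is an $\epsilon$-NE with welfare at least $W^*-H/60$. For a tuple $\pi$, let $p$ be the probability of trust and $\rho(\pi)$ the probability that a test is run. Let $w^\pi(x)$ be the probability that test $x$ is run if player 2 switches to always betraying. These quantities do not depend on the hidden vectors, and $\sum_xw^\pi(x)\le1$.

**Lemma 5.3.** *In every realization of the random game:*

*(a) some deterministic subgame perfect tuple has welfare at least $31B/32$;*

*(b) $Gap(\pi)\ge B\rho(\pi)$ for every $\pi$;*

*(c) every acceptable Markov tuple has $w^\pi(x^*)>1/112$.*

*Proof.* Let $z_v$ be the probability of granting the prize at vertex $v$. With optimal endpoint choices, player 2 wins the prize with probability $\max(z_u,z_v)$ from $(e,+)$ and $(z_u+z_v)/2$ from $(e,-)$. The difference is $|z_u-z_v|/2$. Hence, if player 1 uses test $x$, player 2's best value after betrayal minus its best value after honour is
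$$D(x,z)=B\gamma\left(\frac1{16}-\frac{\mathrm{cut}(\theta^x,z)}{4m}\right).$$

Since $|z_u-z_v|=\int_0^1|\mathbb I\{z_u>y\}-\mathbb I\{z_v>y\}|\,dy$, the bound $m/8$ for ordinary vectors holds for all $z\in[0,1]^n$. Put $\Delta=B\gamma/32=32\epsilon$. For all $z$ and all $x\ne x^*$,
$$D(x,z)\ge\Delta,\qquad D(x^*,z)\ge-6\Delta,\qquad D(x^*,\sigma)\le-\Delta.\tag{1}$$

(a) Let player 1 trust, use test $x^*$ and set $z=\sigma$. Let player 2 honour and choose the better endpoint. Player 2 acts optimally everywhere, by (1). Player 1 gets $B$ from either first move and is indifferent at all later decisions. The payoffs are $B$ and at least $15B/16$.

(b) Player 1 gets $B(1-\rho)$ under $\pi$ and can get $B$ by staying out.

(c) We have $V_1^\pi\le B$ and $V_2^\pi\le2Bp$. If $p<1/4$, the welfare of $\pi$ is below that of the tuple in (a) by more than $7B/32>H/60$. So $p\ge1/4$. Also $\rho\le\epsilon/B\le1/8$, by (b).

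Honour occurs with probability $p-\rho$. After a betrayal, test $x^*$ is used with probability $w^\pi(x^*)/p$. Let player 2 always betray and choose endpoints optimally. By (1),
$$Bsd_2(\pi)\ge(p-\rho)\,\Delta\left(1-\frac{7w^\pi(x^*)}p\right)\ge\Delta\big(p-\rho-7w^\pi(x^*)\big).\tag{2}$$
If $w^\pi(x^*)\le1/112$, this is at least $\Delta/16=2\epsilon$, a contradiction. ∎

So the learner must locate $x^*$. The next lemma supplies the extra factor $S$.

**Lemma 5.4.** *Let $t=\lfloor2^{-26}m/\gamma^2\rfloor$. Draw $\theta$ once, and observe $t$ outcomes of a test with that vector. The laws of the observations under the ordinary and planted distributions are within $0.01$ in total variation.*

*Proof.* First drop the conditioning from both distributions, at a cost of at most $e^{-n}+16/m$.

An outcome consists of an edge and a sign. The edges are independent and uniform, whatever $\theta$ is. Condition on them, and let $t_e$ count the occurrences of $e$. Given $\theta$, the signs on different edges are independent, and those on $e$ depend only on $\theta_e$.

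One sign has Kullback–Leibler divergence $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$ between the two values of $\theta_e$. By Pinsker's inequality, the two laws of the signs on $e$ are at total variation distance $\eta_e\le2\gamma\sqrt{t_e}$.

We can therefore generate the signs as follows. Mark each edge independently with probability $\eta_e$. On an unmarked edge, draw the signs from the common part of the two laws, without reading $\theta_e$. On a marked edge, read $\theta_e$ and draw from the remaining part of its law. The marks are independent of $\theta$.

If the marked edges form a forest, their entries of $\theta$ are independent and uniform under both distributions. The observations then have the same law. For a cycle $C$ of length $\ell$,
$$\Pr(C\text{ is marked})\le(2\gamma)^\ell\Big(\mathbb E\prod_{e\in C}t_e\Big)^{1/2}\le\big(2\gamma\sqrt{t/m}\big)^\ell\le2^{-12\ell},$$
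because $\mathbb E\prod_{e\in C}t_e=t(t-1)\cdots(t-\ell+1)/m^\ell$. By Lemma 5.2, the total distance is at most $1/448+e^{-n}+16/m<0.01$. ∎

**Lemma 5.5.** *Let $Q=M(t+1)/100$. In the random game, the probability that an algorithm returns an acceptable tuple after at most $Q$ test runs is at most $0.03$.*

*Proof.* Give each test a tape of outcomes, so that its $j$-th run reads entry $j$. Consider a reference experiment in which all tests are ordinary and $x^*$ is an independent uniform index.

Couple the two experiments so that they share $x^*$, the other tapes, and all other randomness. By Lemma 5.4, we can also make the first $t$ entries of tape $x^*$ agree with probability at least $0.99$.

Among the first $\lfloor Q\rfloor$ test runs of the reference experiment, at most $Q/(t+1)=M/100$ tests occur more than $t$ times. So $x^*$ is one of them with probability at most $0.01$.

Outside these two exceptional events, the experiments coincide until test run $\lfloor Q\rfloor+1$. If the algorithm stops before that run, it returns the same $\hat\pi$ in both. The reference output is independent of $x^*$, so it has $w^{\hat\pi}(x^*)>1/112$ with probability at most $112/M\le0.01$. Lemma 5.3(c) completes the proof. ∎

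*Proof of Theorem 5.1.* Call episode $k$ *early* if $\sum_{j\le k}\rho(\pi^j)\le Q/100$. This is determined before the episode is played. Hence the expected number of test runs in early episodes is at most $Q/100$, and that number exceeds $Q$ with probability at most $0.01$.

If $Expl\le BQ/100$, then every episode is early, by Lemma 5.3(b). Combine this with Lemma 5.5. With probability at least $0.96$, either no acceptable tuple is returned, or there are more than $Q$ test runs and $Expl>BQ/100$. By averaging, the same holds in some fixed game.

Each episode runs at most one test. A deterministic tuple that runs a test has $\rho=1$, so its gap is at least $B>H/20$. Finally,
$$Q\ge\frac{\lfloor S/8\rfloor AB}{100}\cdot\frac{mB^2}{2^{46}\epsilon^2}=\Omega\!\left(\frac{H^3S^2A}{\epsilon^2}\right).$$
We used $W^*$ only through Lemma 5.3(a), which gives the subgame perfect version. ∎

### 5.3 Consequences for Uniform-PAC and cumulative loss

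**Corollary 5.6.** *Fix $S,A,H$ as in Theorem 5.1. Suppose an algorithm plays deterministic Markov tuples and, for some finite $F$, has $L^{H/20}\le F$ with probability $1-\delta$ in every two-player game of this size. Let any rule recommend a Markov tuple $\hat\pi^k$ after each episode $k$. Then in some game*
$$\Pr\big(Loss(\hat\pi^k)\to0\big)\le\delta+0.03.$$

*Proof.* Choose $\epsilon$ so small that $Q\ge F$. If $L^{H/20}\le F$, there are at most $Q$ test runs. Apply Lemma 5.5 to the algorithm stopped at episode $k$. In the random game, the event that $L^{H/20}\le F$ and $Loss(\hat\pi^k)\le\epsilon$ has probability at most $0.03$. By Fatou's lemma, so does the event that this holds for all large $k$. Fix a game by averaging, and add $\delta$. ∎

Every Uniform-PAC algorithm in the model of [11] meets this hypothesis, whatever its sample complexity.

**Corollary 5.7.** *Fix $S,A,H$ as in Theorem 5.1, and let $T\ge HS^2A$. Every algorithm that plays Markov tuples has, in some two-player game,*
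$$\mathbb E\sum_{k\le T}Loss(\pi^k)\ge\frac c4\,(H^4S^2A)^{1/3}T^{2/3}.$$

*Proof.* Let $\epsilon=c(H^4S^2A/T)^{1/3}\le cH$. Suppose the expected sum is at most $\epsilon T/4$ in every game. Stop after $T$ episodes and recommend one of the played tuples uniformly at random. By Markov's inequality, with probability at least $1/2$ the recommendation is $\epsilon$-best and $Expl\le\epsilon T=c^3H^4S^2A/\epsilon^2$. This contradicts Theorem 5.1. ∎

## 6 TWO ALGORITHMS FOR SELECTION

In the upper bounds, $N$ is arbitrary and both rewards and transitions are unknown. The notation $\tilde O$ hides logarithms of $N,S,A,H,T,1/\epsilon$ and $1/\delta$.

### 6.1 A matching algorithm

The first algorithm explores without regard to incentives, until it can evaluate every deterministic Markov tuple. It then solves the selection problem in the estimated game.

**Theorem 6.1.** *For $\epsilon\in(0,1]$, an algorithm that plays deterministic Markov tuples returns an $\epsilon$-best deterministic Markov tuple, with probability $1-\delta$, after $\tilde O(H^3S^2A/\epsilon^2)$ episodes. For known $T\ge H^4S^2A$, exploring and then committing achieves*
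$$\mathbb E\sum_{k\le T}Loss(\pi^k)=\tilde O\big((H^4S^2A)^{1/3}T^{2/3}\big).$$

The proof is in Appendix B. Each episode has gap at most $H$, so the exploitability bound in Theorem 5.1 is also tight up to logarithms.

### 6.2 An algorithm with leading term linear in S

The extra factor $S$ requires both the selection goal and the Markov restriction.

**Theorem 6.2.** *For $\epsilon\in(0,1]$, there is an algorithm that uses $\tilde O(NH^5SA/\epsilon^2+H^4S^2A/\epsilon)$ episodes and, with probability $1-\delta$, returns both (a) a deterministic Markov $\epsilon$-NE and (b) an $\epsilon$-best tuple with memory.*

The proof is in Appendix C. A bound linear in $S$ for (a) is already stated in [11], and we include (a) to make the comparison self-contained.

Memory does not remove the obstacle of Section 4.1.

**Proposition 6.3.** *If played and recommended tuples may have memory, Theorem 5.1 holds with $S^2$ replaced by $S$ in its bounds. Its claim about $L^{H/20}$, and Corollary 5.6, hold when the played tuples are deterministic and Markov and the recommendations have memory.*

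*Proof.* Remove the evidence and vertex states, and lower the cost of honouring to $\gamma/32$ per step. Award the prize by chance: with probability $1/2$ after honour or an ordinary test, and with probability $1/2-\gamma/16$ after $x^*$.

Betrayal now gains $\Delta$ against an ordinary test and loses $\Delta$ against $x^*$. Always betraying therefore gains at least $\Delta(p-\rho-2w^\pi(x^*))$, even against a tuple with memory. This replaces (2), and the rest of Lemma 5.3 is unchanged.

Pinsker's inequality gives the conclusion of Lemma 5.4 with $t=\lfloor1/(100\gamma^2)\rfloor$. The remaining proofs apply with $Q=\Omega(H^3SA/\epsilon^2)$. ∎

## 7 DISCUSSION

**Other criteria:** The lower bound uses welfare only to force $p\ge1/4$. The same constants work if the criterion is player 2's payoff or the smaller of the two payoffs. The proof of Theorem 6.1 covers every criterion that is 1-Lipschitz in the maximum norm of the payoff vector.

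**Multiple NEs:** Li et al. attribute multiple equilibria to ties, and observe that optimism keeps sampling tied actions. Our equilibria also arise from ties. However, the ties among tests lie behind a move that deterministic near-equilibrium play never makes.

**What remains open:** Our lower bounds concern selection, and they leave the cost of reaching an arbitrary NE unchanged. They also concern cumulative exploitability, rather than regret against a fixed policy in hindsight. For two-player selection with memory, our leading terms differ by a factor $H^2$, up to logarithms.

## 8 CONCLUSIONS

For large $S$, $H\ge2\log_AS+12$ and small $\epsilon$, selecting the best Markov equilibrium of an FTSG takes $\tilde\Theta(H^3S^2A/\epsilon^2)$ episodes. With deterministic policies, that many episodes must be far from equilibrium. In the worst case, a learner can do no better, up to logarithms, than to ignore incentives while it learns the model and to choose an equilibrium afterwards.

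## REFERENCES

[1] D. Abreu, D. Pearce, E. Stacchetti. 1990. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*.

[2] Y. Bai, C. Jin, H. Wang, C. Xiong. 2021. Sample-efficient learning of Stackelberg equilibria in general-sum games. *NeurIPS*.

[3] M. Bernasconi, M. Castiglioni, A. Marchesi, N. Gatti, F. Trovò. 2022. Sequential information design: Learning to persuade in the dark. *NeurIPS*.

[4] A. Bogdanov, K. Obata, L. Trevisan. 2002. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*.

[5] O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. 2021. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.

[6] J. Gan, R. Majumdar, D. Mandal, G. Radanovic. 2023. Stochastic principal-agent problems: Efficient computation and learning. arXiv preprint.

[7] A. Y. He, D. Parker. 2026. Robust PAC learning of concurrent stochastic games. arXiv:2609.04189.

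[8] B. Holmström. 1979. Moral hazard and observability. *Bell Journal of Economics*.

[9] C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. 2020. Reward-free exploration for reinforcement learning. *ICML*.

[10] S. T. Kiremitci, A. S. Donmez, M. O. Sayin. 2026. Decentralized optimal equilibrium learning in stochastic games via single-bit feedback. arXiv:2602.12830.

[11] J. Li, Y. Zhou, T. Ren, J. Zhu. 2020. Exploration analysis in finite-horizon turn-based stochastic games. *UAI*. We follow the manuscript version, AAMAS 2020 submission 1091.

[12] M. L. Littman, N. Ravi, A. Talwar, M. Zinkevich. 2006. An efficient optimal-equilibrium algorithm for two-player game trees. *UAI*.

[13] Q. Liu, T. Yu, Y. Bai, C. Jin. 2021. A sharp analysis of model-based reinforcement learning with self-play. *ICML*.

[14] P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, M. Valko. 2021. Fast active learning for pure exploration in reinforcement learning. *ICML*.

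[15] Y. Polyanskiy, Y. Wu. 2020. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*.

[16] G. Valiant, P. Valiant. 2011. The power of linear estimators. *FOCS*.

## A THE EXPLORATION PHASE

Fix a number of episodes $K$. Let $\iota=\ln(16NS^2AHK/\delta)$ and $\kappa=4HS\iota$. Before episode $k$, let $n_k(x)$ be the visit count of $x$, and let $\hat P_k(x)$ and $\hat r_k(x)$ be the empirical estimates. Unvisited triples get arbitrary valid estimates.

Starting from $U_{k,H+1}=0$, compute
$$U_k(x)=\min\Big\{1,\ \frac{5\kappa}{n_k(x)}+\Big(1+\frac1H\Big)\hat P_k(x)^\top U_{k,h+1}\Big\},\qquad U_{k,h}(s)=\max_aU_k(s,a,h),$$
with $U_k(x)=1$ when $n_k(x)=0$. Play the greedy tuple $\pi^k$.

Let $d_k(x)$ be the probability that $\pi^k$ visits $x$. Put $\mu_k=\sum_{j<k}d_j$ and $\mu=\mu_{K+1}$. By the Bernstein, Hoeffding and martingale Chernoff inequalities, with probability $1-\delta/2$ the following hold for all $k\le K+1$, $x$, $s'$ and $i$:
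$$|\hat P_k-P|(s'|x)\le\sqrt{\frac{2P(s'|x)\iota}{n_k(x)}}+\frac\iota{n_k(x)},\qquad|\hat r_{k,i}-r_i|(x)\le\sqrt{\frac\iota{n_k(x)}},\qquad\frac{\mu_k}2-\iota\le n_k\le2\mu_k+\iota.\tag{3}$$
We work on this event. By the AM–GM inequality, every $f\in[0,1]^S$ satisfies
$$|(\hat P_k-P)(x)^\top f|\le\frac{P(x)^\top f}{2H}+\frac\kappa{n_k(x)}.\tag{4}$$

For a trajectory $x_1,\dots,x_H$, let $\tau$ be the first depth at which $\sum_{h\le\tau}\kappa/\mu(x_h)>1$, or $H+1$ if there is none. Note that $\mu(x_h)\ge\kappa$ for $h<\tau$.

**Lemma A.1.** *There is $\xi=O(\kappa SAH\iota/K)$ such that, under every Markov tuple, $\Pr(\tau\le H)\le\xi$ and $\mathbb E\sum_{h<\tau}1/\mu(x_h)\le\xi/\kappa$.*

*Proof.* It suffices to show that $J=\max_\pi\mathbb E_\pi\min\{1,\sum_h\kappa/\mu(x_h)\}$ is at most $\xi$.

By (3), $\min\{1,\kappa/\mu\}\le3\kappa/n_k$. By (4), $P^\top f\le(1+1/H)\hat P_k^\top f+2\kappa/n_k$. Backward induction then gives $J\le U_{k,1}(s_1)$ for every $k$.

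In the other direction, (4) gives
$$U_k(x)\le\min\{1,7\kappa/n_k(x)\}+(1+1/H)^2P(x)^\top U_{k,h+1}.$$
The first term is at most $56\kappa/(\mu_k(x)+1)$, as one sees from (3) by separating the cases $\mu_k\ge4\iota$ and $\mu_k<4\iota$. Unrolling along $\pi^k$ and summing over $k$,
$$KJ\le56e^2\kappa\sum_x\sum_{k\le K}\frac{d_k(x)}{\mu_k(x)+1}\le112e^2\kappa SAH\ln(K+1).\qquad∎$$

## B PROOF OF THEOREM 6.1

Run the exploration phase, and let $\hat V$ denote values in the final empirical game. Fix any player $i$ and deterministic Markov tuple $\pi$. Put $e_h=|\hat V^\pi_{i,h}-V^\pi_{i,h}|\le H$, and let $\nu(x)$ be the variance of $V^\pi_{i,h+1}$ under $P(x)$.

Let $x=(s,\pi(s,h),h)$ satisfy $\mu(x)\ge\kappa$, so that its final count is $n(x)\ge\mu(x)/4$. Centering $V^\pi_{i,h+1}$ at its mean, and applying (3) and Cauchy–Schwarz,
$$|(\hat P-P)(x)^\top V^\pi_{i,h+1}|\le\sqrt{2S\iota\,\nu(x)/n(x)}+HS\iota/n(x).$$
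Adding the reward error, and applying (4) to $e_{h+1}/H$,
$$e_h(s)\le O\left(\sqrt{\frac{S\iota(1+\nu(x))}{\mu(x)}}+\frac{H\kappa}{\mu(x)}\right)+\Big(1+\frac1{2H}\Big)P(x)^\top e_{h+1}.$$

Unroll this until depth $\tau$, where we use $e_\tau\le H$ if $\tau\le H$. The law of total variance gives $\mathbb E\sum_h\nu(x_h)\le H^2$. By Cauchy–Schwarz and Lemma A.1,
$$e_1(s_1)=O\big(\sqrt{S\iota H^2\xi/\kappa}+H\xi\big)=O\left(\sqrt{\frac{H^3S^2A\iota^2}K}+\frac{H^3S^2A\iota^2}K\right).$$
For a suitable $K=\tilde O(H^3S^2A/\epsilon^2)$, this is at most $\epsilon/4$ for all $i$ and $\pi$ at once.

Among the deterministic Markov $\epsilon/2$-NEs of the empirical game, return one with the largest empirical welfare. It is an $\epsilon$-NE of the true game. The best true NE is among the candidates, so the returned welfare is at least $W^*-\epsilon/2$.

For the second claim, take $\epsilon=(H^4S^2A/T)^{1/3}$ and $\delta=1/T$, and play the returned tuple after exploring. The expected total loss is at most $HK+\epsilon T+H$. ∎

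## C PROOF OF THEOREM 6.2

### C.1 Estimates

Run the exploration phase. Then, for each depth $h$, replay $\pi^1,\dots,\pi^K$ and keep only the observations at depth $h$. This takes $(H+1)K$ episodes in total. Given the exploration phase, the data for different depths are independent. Let $n,\hat r,\hat P$ now refer to these data.

Let $\eta=\epsilon/(8H)$. Let $\Lambda$ be an $\ell_1$-net of radius $\eta/H$ in the probability simplex of $\mathbb R^N$, with $\ln|\Lambda|=\tilde O(N)$. Set
$$\iota'=\iota+\ln(|\Lambda|+2),\qquad\beta(x)=H\min\{1,\sqrt{\iota'/n(x)}\}.$$
For $f:\mathcal S\to[0,H-h]^N$, write $\mathcal T_xf=r(x)+\sum_{s'}P(s'|x)f(s')$, and let $\hat{\mathcal T}_xf$ be its empirical version.

At depth $h$ we will use at most $|\Lambda|+2$ such functions, each computed from data at greater depths only. Hence the Hoeffding and Chernoff inequalities give, with probability $1-\delta/2$, for all $x$ and all these $f$,
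$$\|\hat{\mathcal T}_xf-\mathcal T_xf\|_\infty\le\beta(x),\qquad n(x)\ge\mu(x)/2-\iota.\tag{5}$$

Define $G_{H+1}=0$ and
$$G_h(s)=\min\Big\{H,\ \max_a\big[2\beta(x)+\eta+P(x)^\top G_{h+1}\big]\Big\},\qquad x=(s,a,h).$$
Follow the maximizing actions until depth $\tau$. Lemma A.1 and Cauchy–Schwarz give
$$G_1(s_1)\le H\eta+4H\sqrt{\iota'H\xi/\kappa}+H\xi.$$
This is at most $\epsilon/2$ for a suitable $K=\tilde O(NH^4SA/\epsilon^2+H^3S^2A/\epsilon)$.

### C.2 Part (a)

Solve the empirical game by backward induction, obtaining a tuple $\pi$ and values $\hat V$. Apply (5) with $f=\hat V_{h+1}$. By induction on depth, player $i$ gets at least $\hat V_{i,h}-G_h$ under $\pi$, and at most $\hat V_{i,h}+G_h$ under any deviation. So $Gap(\pi)\le2G_1(s_1)\le\epsilon$.

### C.3 Part (b)

**Threats.** Starting from $\underline V_{H+1}=0$, let
$$q_i(x)=\max\{0,(\hat{\mathcal T}_x\underline V_{h+1})_i-\beta(x)\}.$$
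Let $\underline V_{i,h}(s)$ be $\max_aq_i(s,a,h)$ if $i$ owns $s$, and $\min_aq_i(s,a,h)$ otherwise. By (5),
$$(\mathcal T_x\underline V_{h+1})_i-2\beta(x)\le q_i(x)\le(\mathcal T_x\underline V_{h+1})_i.$$
Induction gives two facts. First, $\underline V_{i,h}$ is at most the best response value of $i$ against any Markov tuple. Second, by taking the minimizing actions, the other players hold $i$ to at most $\underline V_{i,h}+G_h$.

**Promises.** Let $E_{H+1}(s)=\{0\}$. Given the sets $E_{h+1}$ and $\lambda\in\Lambda$, let $v_\lambda(s')$ maximize $\lambda\cdot y$ over $y\in E_{h+1}(s')$. Set it to zero if that set is empty.

If $i$ owns $s$, let $E_h(s)$ be the compact set of all $y\in[0,H-h+1]^N$ such that:

- $y_i\ge\underline V_{i,h}(s)$, and
- for some $x=(s,a,h)$ and some distribution $\alpha$ on $\Lambda$, we have $y\le\mathbb E_{\lambda\sim\alpha}\hat{\mathcal T}_xv_\lambda+(\beta(x)+\eta)\mathbf 1$.

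We claim that if a deterministic Markov $\pi$ is an NE from $(s,h)$, then its payoff vector $y=V_h^\pi(s)$ lies in $E_h(s)$. The first condition follows from the first fact above.

For the second condition, let $x=(s,\pi(s,h),h)$. The tuple $\pi$ is also an NE from each successor of positive probability. By induction and (5), every $\lambda\in\Lambda$ satisfies
$$\lambda\cdot y\le\lambda\cdot\mathcal T_xv_\lambda\le\lambda\cdot\hat{\mathcal T}_xv_\lambda+\beta(x).$$
So for each $\lambda'$ in the simplex, its nearest net point $\lambda$ has $\lambda'\cdot(y-\hat{\mathcal T}_xv_\lambda)\le\beta(x)+\eta$. The minimax theorem provides $\alpha$, which proves the claim.

Since a subgame perfect tuple exists, all sets $E_h(s)$ are nonempty. Moreover, $E_1(s_1)$ contains a vector with average $W^*$.

**The recommended tuple.** Start with the promise in $E_1(s_1)$ that has the largest average. At $(s,h)$ with promise $y$, the owner takes the action that witnesses $y\in E_h(s)$. The public coin then draws $\lambda$ from the corresponding $\alpha$, and the promise at the next state $s'$ is $v_\lambda(s')$. If a player departs from this plan, the others take the minimizing actions against that player from then on.

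By (5) and induction, following the plan from $(s,h)$ pays at least $y-G_h(s)\mathbf 1$. The welfare is therefore at least $W^*-G_1(s_1)$.

If player $i$ first departs at $(s,h)$, it gets at most $\underline V_{i,h}(s)+G_h(s)\le y_i+G_h(s)$, so it gains at most $2G_h(s)$. The process $G_h(s_h)$ is a nonnegative supermartingale under any play. By optional stopping, the expected gain is at most $2G_1(s_1)\le\epsilon$. ∎
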